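# Sharp convergence rates of the EM algorithm with respect to the overlap in the mixture and the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Xu proved that, for mixtures from a class of exponential families, the convergence rate of the EM algorithm is $o(e^{0.5-\varepsilon})$ when first the sample size $N$ tends to infinity and then the overlap $e$ tends to zero. This paper finds the true exponent and lets $N$ and $e$ vary together. For an infinite sample the exponent is exactly 1. For a finite sample, under a single tail condition, we bound the rate from above and below by the overlap that remains after the most ambiguous fraction of about $1/N$ of the population is discarded. This produces a transition at $N\approx 1/e$, below which the exponent exceeds 1. We compute it for Gaussian mixtures and for replicated observations from any regular exponential family. For Gaussians with equal covariance matrices and $N=(1/e)^{\tau}$, $0<\tau\le1$, it is $(2-\sqrt\tau)^2$. For two such components with equal weights, we also find the limit law of the rate above, at and below the transition.

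*Keywords:* EM algorithm; Convergence rate; Overlap; Exponential families; Gaussian mixtures; Stable laws

## 1. Introduction

The EM algorithm [8] is the standard way to compute maximum likelihood estimates for finite mixtures. Near a solution it converges linearly, at a rate equal to the largest fraction of missing information. Redner and Walker [17] computed the large sample limit of its Jacobian for mixtures from exponential families. Xu and Jordan [20] explained why it resembles a Newton method when Gaussian components are well separated.

Ma, Xu and Jordan [16] made this quantitative. They introduced an average overlap $e$ and showed that the large sample rate for Gaussian mixtures is $o(e^{0.5-\varepsilon})$ for every $\varepsilon>0$. Ma and Xu [15], whose main theorem is our starting point, obtained the same bound for exponential families with polynomial statistics and bell shaped envelopes. Ma and Fu [14] proved local contraction for Gaussian mixtures with small overlap and a sufficiently large sample. The rate bounds in [15,16] are one-sided, and they let $N\to\infty$ before $e\to0$.

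Later work treats finite samples. Dasgupta and Schulman [6] exploited the fact that, under strong separation, the posterior of every sample point is nearly degenerate. Local contraction up to a statistical error was proved for Gaussian mixtures in [1,3,12,18,21], in several cases with a population contraction factor that is exponentially small in the squared separation. A related estimate of the missing information is given in [5], and non-asymptotic bounds in terms of the missing information are given in [11]. Closest to our question, Wu, Yang, Zhao and Zhu [19] treated the sample contraction factor as a random variable, noted that it can be smaller than its population value, and bounded the difference by an additive error. Such a bound says little once the rate is smaller than the error. To our knowledge, none of these works determines the order of the rate on a finite sample as the overlap vanishes.

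In this paper we give multiplicative bounds in both directions. Under the hypotheses of [15], the large sample rate lies between $e$ and $e\ln^C(1/e)$. Our main contribution concerns the rate $r_N$ at the fixed point computed from $N$ observations. It is governed by a trimmed overlap, which can be smaller than $e$ by a power of $e$. In the models that we evaluate, the large sample exponent is correct only when $N\ge(1/e)^{1-o(1)}$. As the sample shrinks, the decay of $r_N$ passes from the Chernoff information [4] to the Kullback–Leibler divergence, along Hoeffding's trade-off between the two errors of a test [10]. The mechanism is the domination of a sum of random exponentials by its largest terms, which is known from Derrida's random energy model [9] and the limit theorems of Ben Arous, Bogachev and Molchanov [2].

Section 2 sets up the algorithm and its rate. Section 3 states and proves the main theorem and evaluates it for replicated observations. Section 4 treats Gaussian mixtures, and Section 5 concludes. Throughout, $e$ is the overlap and the exponential function is written $\exp$. Norms are Euclidean or spectral, and $c,C$ are positive constants that may change from line to line.

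## 2. The EM algorithm for mixtures from exponential families

### 2.1. The mixture model

Let $K\ge2$ and consider the densities

$$P(x|\Phi)=\sum_{i=1}^K\alpha_iP_i(x|\phi_i),\qquad P_i(x|\phi_i)=b_i(x)\exp\big(\theta_i^Tt_i(x)-\psi_i(\theta_i)\big)\tag{1}$$

with respect to a measure $\mu$ on $R^n$. Each family is full and minimal, $\theta_i$ is interior to its natural parameter space, and $\phi_i\in R^{d_i}$ is the expectation of $t_i$. The true parameter $\Phi^*$ has positive weights.

Let $(X,Z)$ be an observation and its hidden label under $\Phi^*$. We write $E$ for expectation, $E_i$ for expectation given $Z=i$, and $\Pi_i$ for the covariance matrix of $t_i(X)$ given $Z=i$. Put

$$T_i(x)=\Pi_i^{-1/2}(t_i(x)-\phi_i^*),\qquad D=\sum_i(1+d_i).$$

Let $\xi_i(x)\in R^D$ have $i$th block $(\alpha_i^*)^{-1/2}(1,T_i(x))$ and all other blocks zero. The vector $\xi=\xi_Z(X)$ satisfies $E\xi\xi^T=I$.

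### 2.2. The EM algorithm and its convergence rate

Let $\hat E$ be the average over $N$ independent copies of $X$, with $\hat E=E$ when $N=\infty$. With the posteriors $h_i(x;\Phi)=\alpha_iP_i(x|\phi_i)/P(x|\Phi)$, the EM iteration is

$$\alpha_i^+=\hat Eh_i(X;\Phi),\qquad \alpha_i^+\phi_i^+=\hat E[h_i(X;\Phi)t_i(X)].\tag{2}$$

It is defined for arbitrary positive weights and returns weights with sum one. Dropping the constraint $\sum\alpha_i=1$ therefore only adds a zero eigenvalue to its Jacobian. We drop it and introduce smooth coordinates $u\in R^D$ by

$$\alpha_iP_i(x|\phi_i)=\alpha_i^*P_i(x|\phi_i^*)\exp(u^T\xi_i(x)).$$

Define

$$F(u)=E[\xi\exp(u^T\xi)],\qquad H(u)=\hat E\sum_ih_i(X;u)\xi_i(X).$$

The $i$th block of $F(u)$ is $(\alpha_i^*)^{-1/2}\alpha_i\,(1,\Pi_i^{-1/2}(\phi_i-\phi_i^*))$. Hence $F$ is injective, and Eq. (2) reads $F(u^+)=H(u)$. Differentiation gives $F'(u)=E[\xi\xi^T\exp(u^T\xi)]$ and

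$$M(u):=H'(u)=\hat E\sum_{i\ne j}h_i(X;u)h_j(X;u)\,\Xi,\qquad \Xi=\tfrac12(\xi_i-\xi_j)(\xi_i-\xi_j)^T.\tag{3}$$

These are the classical complete and missing information matrices [8,13].

The *convergence rate* $r_N$ at a fixed point $\hat u$ is the spectral radius of the Jacobian $F'(\hat u)^{-1}M(\hat u)$. It does not depend on the coordinates.

For $N=\infty$ we take the fixed point $\hat u=0$, so that $r_\infty=\|M(0)\|$. In the coordinates $(\alpha_i,\phi_i)$ the Jacobian is then $J=SM(0)S^{-1}$, where $S$ has diagonal blocks $\mathrm{diag}\big((\alpha_i^*)^{1/2},(\alpha_i^*)^{-1/2}\Pi_i^{1/2}\big)$. The main theorem of [15] states that $r_\infty\le\|J\|=o(e^{0.5-\varepsilon})$.

## 3. The main result

### 3.1. The measures of the overlap

Write $h_i(x)=h_i(x;0)$. The overlap of [15,16] is

$$e=\max_{i,j}e_{ij},\qquad e_{ij}=E|(\delta_{ij}-h_i(X))h_j(X)|.$$

We also use its pointwise, total and empirical versions

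$$\gamma(x)=\sum_{i\ne j}h_i(x)h_j(x),\qquad\omega_0=E\gamma(X),\qquad\hat\omega=\hat E\gamma(X).$$

Since $\omega_0=\sum_ie_{ii}$, we have $e\le\omega_0\le Ke$. If the weights are bounded below and $P_{(1)}\ge P_{(2)}$ are the two largest true component densities at $x$, then

$$\gamma(x)\asymp P_{(2)}(x)/P_{(1)}(x).\tag{4}$$

Let $Q$ be the quantile function of $\gamma(X)$. For $0\le v<1$, the *trimmed overlap* is

$$\omega(v)=\int_0^{1-v}Q(s)\,ds=\min\{E[\gamma\chi]:\ 0\le\chi(x)\le1,\ E\chi\ge1-v\}.\tag{5}$$

The minimum is attained by keeping the smallest values of $\gamma$. In particular, $\omega$ is nonincreasing and $\omega(0)=\omega_0$.

Two facts link the overlap to $M$. First, when $\hat\omega>0$,

$$\tilde Ef=\hat\omega^{-1}\hat E\sum_{i\ne j}h_i(X)h_j(X)f(X,i,j)$$

is an expectation over triples $(x,i,j)$, and $M(0)=\hat\omega\tilde E\Xi$. Second, the first diagonal entry in block $i$ of $M(u)$ is $\hat E[h_i(X;u)(1-h_i(X;u))]/\alpha_i^*$. Averaging these entries with weights $\alpha_i^*$ gives

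$$\|M(u)\|\ge\hat E\sum_{i\ne j}h_i(X;u)h_j(X;u).\tag{6}$$

If $\hat\omega=0$, then $M(u)=0$ for all $u$.

### 3.2. Regular conditions and lemmas

*Tail condition on the standardized statistics.* For some $B\ge1$ and $0<p\le1$,

$$E\exp\big((\|\xi\|/B)^p\big)\le2.\tag{$T_p$}$$

This is the only structural assumption of the main theorem. Every mixture (1) satisfies $(T_1)$ for some $B$. By Jensen's inequality, one $B$ serves for a whole class of mixtures if the weights are bounded below and $E_i\exp(c\|T_i\|)\le C$ throughout the class.

Some uniformity of this kind is needed. For two equally weighted Bernoulli components with parameters $\eta$ and $1-\eta$, the overlap is $\eta(1-\eta)$. Yet $r_\infty=1$, because $I-M(0)=E[E(\xi|X)E(\xi|X)^T]$ has rank at most $2<D$.

*The conditions of Ma and Xu.* Let $m_i$ and $\Sigma_i$ be the mean and covariance matrix of $X$ in component $i$, and let $\Delta_0=\min_{i\ne j}\|m_i-m_j\|$. Take $\mu$ to be Lebesgue measure or counting measure on the integer lattice. The proof in [15] works under the following hypotheses, with fixed constants.

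1. The weights satisfy $\alpha_i^*\ge\alpha>0$.
2. All eigenvalues of all $\Sigma_i$ lie in $[\beta\lambda,\lambda]$, where $\beta>0$ is fixed and $\lambda\le C$.
3. We have $\Delta_0\ge c$ and $\|m_i\|\le C\Delta_0$ (see Eqs. (18) and (23) there).
4. The Fisher information satisfies $\|\Pi_i^{-1}\|\le C(1+\|m_i\|)^C\lambda^{-C}$.
5. The entries of $t_i$ are fixed polynomials of degree at most $k$, and for some $\rho,\nu,c_2>0$,
$$P_i(x|\phi_i^*)\le C(1+\|x\|)^C\lambda^{-C}\exp\big(-\rho(\|x-m_i\|/\lambda^\nu)^{c_2}\big).$$

Under $(T_1)$ we put

$$R=\frac1{8B\ln(3B)},\qquad U=\{u:\|u\|\le R\},\qquad a(u)=4B\|u\|,$$

$$W(x)=\sum_ih_i(x)\exp(\|\xi_i(x)\|/B).$$

Then $a(u)\le1/2$ on $U$ and $EW\le2$. The following five lemmas are proved in the Appendix.

**Lemma 1.** *Let $Y\ge0$ satisfy $E\exp Y\le\exp L$. For $0\le a\le1/2$ and $0<q\le L/2$,*

$$E[Y^q\exp(aY)]\le2L^q\exp(aL),\qquad E\exp(-aY)\ge\exp(-aL).$$

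**Lemma 2.** *Assume $(T_1)$. For $u\in U$, the eigenvalues of $F'(u)$ lie in $[(3B)^{-a(u)},(3B)^{a(u)}]\subset[1/2,2]$. On the ball $\|y-F(0)\|<R/2$, the inverse $F^{-1}$ exists, takes values in the interior of $U$, and is 2-Lipschitz.*

**Lemma 3.** *Assume $(T_1)$ and $\hat\omega>0$. Let $L\ge4$ satisfy $\exp L\ge3\hat EW/\hat\omega$. For $u\in U$ and $a=a(u)$,*

$$\hat\omega\exp(-aL)\le\|M(u)\|\le2B^2\hat\omega L^2\exp(aL).\tag{7}$$

*If also $aL\le1$, then $\|M(u)-M(0)\|\le CB^2aL\|M(0)\|$, with $C$ absolute.*

**Lemma 4.** *Let $0<\delta<1$ and $4/\delta<N<\infty$. With probability at least $1-3\delta$,*

$$\tfrac12\,\omega\big(4/(\delta N)\big)\le\hat\omega\le\delta^{-1}\omega(\delta/N).$$

**Lemma 5.** *Under Conditions 1–5 and for small $e$, $(T_p)$ holds with $p=\min\{1,c_2/k\}$ and $B\le\ln^C(1/e)$. Moreover, $\|S\|\|S^{-1}\|\le\ln^C(1/e)$.*

Lemma 3 is the central estimate. It is deterministic and holds on all of $U$, so it applies at a fixed point that depends on the data. It has no additive error, so it stays informative however small $\hat\omega$ is.

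### 3.3. The main theorem

An upper bound below is read as zero when the overlap in it is zero.

**Theorem 1.** (i) *Under $(T_p)$,*

$$\omega_0\le r_\infty\le2B^2\omega_0\,\max\{4/p,\ \ln(4/\omega_0)\}^{2/p}.\tag{8}$$

(ii) *Assume $(T_1)$. Let $0<\delta<1/5$ and $N<\infty$ satisfy*

$$\omega_0\le\Big(\frac{\delta}{500B^2}\Big)^4,\qquad\varepsilon:=\frac{23B^2}{\sqrt{\delta N}}\le\frac1{2\ln(3B)}.\tag{9}$$

*Put $\omega_-=\omega(4/(\delta N))$ and $\omega_+=\omega(\delta/N)$. With probability at least $1-5\delta$, the EM algorithm converges from every point of $U$ to the unique maximizer $\hat u$ of the likelihood among the mixtures in $U$, and its rate there satisfies*

$$\frac{\sqrt\delta}{14}\,\omega_-^{1+\varepsilon}\ \le\ r_N\ \le\ \frac{24B^2}{\delta}\,\omega_+^{1-\varepsilon}\ln^2\frac1{\omega_+}.\tag{10}$$

*Moreover, every step after the first multiplies the distance to $\hat u$ by at most an absolute constant times the right side of Eq. (10).*

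(iii) *Let $L_-=\ln(12/(\delta\omega_-))$. On the same event, if $\varepsilon L_-\le1$, then with $C$ absolute,*

$$\big|\,r_N/\|M(0)\|-1\,\big|\le CB^2\varepsilon L_-.$$

The two requirements in Eq. (9) do not link $N$ to the overlap. Suppose that $B$ is bounded and that $N\to\infty$ and $e\to0$ in any manner. Since $\omega_+\le Ke$, we get $r_N\le e^{1-o(1)}$ with probability tending to one. If in addition $\ln\omega_-\sim\ln\omega_+$ for each $\delta$, then Eq. (10) determines $\ln r_N$ to first order. This will be the case in Theorems 2 and 3. Convergence to the correct solution, which is assumed in [15], is here part of the conclusion.

Part (i) and Lemma 5 give at once the sharp exponent in the theorem of Ma and Xu.

**Corollary 1.** *Under Conditions 1–5 and for small $e$,*

$$e\le r_\infty\le\|J\|\le e\ln^C(1/e).$$

*If $k\le c_2$, then Theorem 1(ii) also applies, for fixed $\delta$, once $N$ exceeds a fixed power of $\ln(1/e)$.*

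**Proof of Theorem 1.** (a) *The infinite sample.* The lower bound in Eq. (8) is Eq. (6). For the upper bound we may assume $\omega_0>0$. Put $Y=(\max\{\|\xi_i\|,\|\xi_j\|\}/B)^p$. Since $\xi_i$ and $\xi_j$ are orthogonal, $\|\Xi\|\le B^2Y^{2/p}$. Also,

$$\omega_0\tilde E\exp Y\le2E\sum_ih_i\exp\big((\|\xi_i\|/B)^p\big)\le4.$$

Now apply Lemma 1 to $\tilde E$, with $q=2/p$ and $a=0$.

(b) *The good event.* Condition $(T_1)$ gives $E\|\xi\|^2\le2B^2$. The vector $H(0)$ is an average of $N$ independent copies of $E(\xi|X)$, whose mean is $F(0)$. Hence $E\|H(0)-F(0)\|^2\le2B^2/N$. By Markov's inequality and Lemma 4, with probability at least $1-5\delta$,

$$\|H(0)-F(0)\|\le B\sqrt{\frac2{\delta N}}<\frac{\varepsilon}{16B}\le\frac R4,\qquad\hat EW\le\frac2\delta,\qquad\frac{\omega_-}2\le\hat\omega\le\frac{\omega_+}\delta.\tag{11}$$

We work on this event. If $\hat\omega=0$, then $M\equiv0$ and $\omega_-=0$. The fixed point argument in (c) then applies with a constant EM map, and the remaining claims are trivial. Otherwise put $L=\ln(6/(\delta\hat\omega))$, so that

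$$\delta\omega_-/12\le\exp(-L)\le\omega_+\le\omega_0.\tag{12}$$

By Eqs. (9) and (11), this $L$ is admissible in Lemma 3.

(c) *The fixed point.* Since $L^2\le9\exp(L/4)$, Eqs. (7), (9) and (12) give

$$\sup_U\|M\|\le\frac{12B^2}\delta L^2\exp(-L/2)\le\frac{108B^2}\delta\,\omega_0^{1/4}<\frac14.\tag{13}$$

Thus $\|H(u)-F(0)\|<R/2$ on $U$. By Lemma 2, the EM map $F^{-1}\circ H$ sends $U$ into itself and is $\frac12$-Lipschitz. It therefore has a unique fixed point $\hat u$ in $U$, which attracts all of $U$. From

$$\|\hat u\|\le2\|H(\hat u)-F(0)\|\le\tfrac12\|\hat u\|+2\|H(0)-F(0)\|$$

and Eq. (11), we obtain $a(\hat u)\le\varepsilon$.

The function $\hat E\ln\sum_ih_i\exp(u^T\xi_i)-E\exp(u^T\xi)$ has gradient $H-F$, and its Hessian $M-F'$ is negative definite on $U$. So $\hat u$ is its unique maximizer in $U$. On the set $\sum\alpha_i=1$, which contains $\hat u$, this function is the average log-likelihood up to a constant.

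(d) *The rate.* The matrix $F'^{-1}M$ is similar to $F'^{-1/2}MF'^{-1/2}$. Lemma 2 therefore gives

$$\tfrac12\le(3B)^{-\varepsilon}\le r_N/\|M(\hat u)\|\le(3B)^{\varepsilon}\le2.\tag{14}$$

Substituting $\hat\omega=(6/\delta)\exp(-L)$ into Eq. (7), we find

$$\frac3\delta\exp(-(1+\varepsilon)L)\le r_N\le\frac{24B^2}\delta L^2\exp(-(1-\varepsilon)L).\tag{15}$$

Both bounds decrease in $L\ge4$, and $4\le\ln(1/\omega_+)\le L\le L_-$ by Eq. (12). Since $(3/\delta)(\delta/12)^{3/2}\ge\sqrt\delta/14$, Eq. (10) follows. Part (iii) follows from Eq. (14) and the last assertion of Lemma 3.

(e) *The steps after the first.* Put $\rho_0=2\sup_U\|M\|$. The first inequality of Eq. (13), together with $L^3\le C\exp(L/4)$ and Eqs. (9) and (12), gives $\rho_0L\le C$. After one step, the iterates stay in the convex set $U\cap\{\|u-\hat u\|\le2R\rho_0\}$, on which $a(u)\le\varepsilon+\rho_0$. By Lemmas 2 and 3, the Lipschitz constant of the EM map on this set is at most $\exp(\rho_0L)$ times the right side of Eq. (15). □

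### 3.4. The exponent for replicated observations

Fix distinct members $G_1,\dots,G_K$ of a minimal exponential family with statistic $t$ and an open natural parameter space, and fix the weights. Let an observation from component $i$ consist of $m$ independent draws from $G_i$. Its statistic is the mean $\bar t$ of $t$ over the draws. By sufficiency, this covers mixtures of binomial laws with $m$ trials, of Poisson laws with means proportional to $m$, and of gamma laws with known shape $m$.

Let

$$I_i(y)=\sup_\theta\Big\{\theta^Ty-\ln\int\exp(\theta^Tt)\,dG_i\Big\},$$

and let $I_{(1)}(y)\le I_{(2)}(y)$ be the two smallest of these values. For $0\le\sigma\le\infty$, define

$$\Lambda(\sigma)=\min\{I_{(2)}(y):I_{(1)}(y)\le\sigma\}.$$

**Theorem 2.** *Let $m,N\to\infty$ with $(\ln N)/m\to\sigma\in[0,\infty]$. Then*

$$\frac1m\ln\frac1e\to\Lambda(\infty)>0,\qquad\frac{\ln r_N}{\ln e}\to\frac{\Lambda(\sigma)}{\Lambda(\infty)}\quad\text{in probability}.$$

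*The last limit equals 1 if $\sigma\ge\Lambda(\infty)$, and is strictly greater than 1 otherwise.*

Here $\Lambda(\infty)$ is the smallest Chernoff information between two of the $G_i$, and $\Lambda(0)$ is the smallest Kullback–Leibler divergence.

**Proof.** The vector $T_i$ is $m^{-1/2}$ times a sum of $m$ independent standardized vectors. Hence $\ln E_i\exp(\theta^TT_i)\le\|\theta\|^2$ for $\|\theta\|\le c$, and $(T_1)$ holds with $B$ independent of $m$.

Each $I_i$ is convex, has compact level sets and vanishes only at $\phi_i^*$. Any two of them differ by an affine function. Let $g(y)\ge0$ be the gap between the two largest of the numbers $\theta_i^Ty-\psi(\theta_i)$. Then $g$ is continuous and $I_{(2)}=I_{(1)}+g$. By Eq. (4), $\gamma\asymp\exp(-mg(\bar t))$.

By Cramér's theorem [7, Corollary 6.1.6], $\bar t$ satisfies the large deviation principle under the mixture, with rate function $I_{(1)}$. Varadhan's lemma [7, Section 4.3] gives, for every closed set $A$,

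$$\limsup m^{-1}\ln E[\gamma;\ \bar t\in A]\le-\inf_AI_{(2)},\tag{16}$$

with a limit and equality when $A$ is the whole space. This proves the claim on $e$. The limit is positive because the $\phi_i^*$ are distinct.

By Theorem 1(ii), it remains to show that $-m^{-1}\ln\omega(v)\to\Lambda(\sigma)$ whenever $v\to0$ and $-m^{-1}\ln v\to\sigma$. We may assume $\sigma<\infty$, since the other case then follows from the monotonicity of $\omega$.

For the upper bound on $\omega(v)$, let $A$ be the closed $\eta$-neighborhood of the compact set $\{I_{(1)}\le\sigma\}$. The infimum of $I_{(1)}$ over the closure of the complement of $A$ exceeds $\sigma$, so $\Pr(\bar t\notin A)\le v$ for large $m$. Thus $\omega(v)\le E[\gamma;\bar t\in A]$, and Eq. (16) applies. By compactness and lower semicontinuity, $\inf_AI_{(2)}\to\Lambda(\sigma)$ as $\eta\to0$.

For the lower bound, let $y$ attain $\Lambda(\sigma)$, and choose $i\ne j$ with $I_i(y)=I_{(1)}(y)$ and $I_j(y)=I_{(2)}(y)$. Put $y'=(1-\eta)y+\eta\phi_i^*$. Convexity gives $I_i(y')\le(1-\eta)\sigma$ and $I_{(2)}(y')\le\Lambda(\sigma)+C\eta$. Let $O$ be an open ball about $y'$ on which $g\le g(y')+\eta$. Then

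$$\Pr(\bar t\in O)\ge\exp(-mI_{(1)}(y')-o(m)).$$

If $\sigma>0$, this shows that $\Pr(\bar t\in O)\ge2v$ for large $m$. If $\sigma=0$, then $y'=\phi_i^*$, and the law of large numbers gives the same conclusion. By Eq. (5),

$$\omega(v)\ge c\Pr(\bar t\in O)\exp(-m(g(y')+\eta))\ge\exp(-m(\Lambda(\sigma)+C\eta)-o(m)).$$

Now let $\eta\to0$.

Finally, if $\sigma\ge\Lambda(\infty)$, an unconstrained minimizer of $I_{(2)}$ is feasible, so $\Lambda(\sigma)=\Lambda(\infty)$. Suppose that this equality held for some $\sigma<\Lambda(\infty)$. Moving the above $y$ slightly towards $\phi_j^*$ would, by convexity, make both $I_i$ and $I_j$ smaller than $\Lambda(\infty)$. This is impossible. □

## 4. A typical class: Gaussian mixtures

Let the components be Gaussian on $R^n$, with all weights, means and covariance matrices estimated separately. Equality of covariance matrices below refers only to their true values. Write $z_i(x)=\|\Sigma_i^{-1/2}(x-m_i)\|$.

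**Lemma 6.** *If all $\alpha_i^*\ge\alpha$, then $(T_1)$ holds with $B=6n/\sqrt\alpha$.*

**Proof.** Let $g=\Sigma_i^{-1/2}(x-m_i)$. Up to an orthogonal transformation, the entries of $T_i$ are the Hermite polynomials $g_k$, $(g_k^2-1)/\sqrt2$ and $g_kg_l$ for $k<l$. Hence $\|T_i\|^2=(z_i^4+n)/2$ and $\|\xi_i\|\le(2n+z_i^2)/\sqrt\alpha$. The chi-square moment generating function gives

$$E\exp(\|\xi\|/B)\le\exp(1/3)\,(1-1/(3n))^{-n/2}\le\exp(1/3)\sqrt{3/2}<2.\qquad\square$$

Theorem 1 thus applies to Gaussian mixtures with no condition on the means or covariance matrices. When the covariance matrices are comparable, the trimmed overlap has a simple geometric form. Let $z_{(1)}\le z_{(2)}$ be the two smallest of the $z_i$, and put

$$\Psi(b)=\min\{z_{(2)}(x):z_{(1)}(x)\le b\},\qquad\Psi_\infty=\Psi(\infty).$$

**Theorem 3.** *Fix $n,K,\alpha,\beta$. Suppose that $\alpha_i^*\ge\alpha$ and that all eigenvalues of all $\Sigma_i$ lie in $[\beta\lambda,\lambda]$ for some $\lambda>0$. If $e\to0$ and $N\to\infty$ in any manner, then*

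$$\ln(1/e)\sim\tfrac12\Psi_\infty^2,\qquad\ln(1/r_N)=\big(\tfrac12+o_P(1)\big)\Psi\big(\sqrt{2\ln N}\big)^2.\tag{17}$$

*If also $\ln N/\ln(1/e)\to\tau\in[0,\infty]$ and $\kappa=\max\{1-\sqrt\tau,0\}$, then*

$$(1+\kappa\sqrt\beta)^2-o_P(1)\le\frac{\ln r_N}{\ln e}\le(1+\kappa/\sqrt\beta)^2+o_P(1).\tag{18}$$

*When the $\Sigma_i$ are equal, the ratio tends in probability to $(2-\sqrt\tau)^2$ for $\tau\le1$, and to 1 for $\tau\ge1$.*

For example, with equal covariance matrices and a sample size polynomial in the separation, the rate is $e^{4+o_P(1)}$.

**Proof.** The rate and the overlaps are invariant under affine changes of $x$. We may therefore take $\lambda=1$, and also $\beta=1$ when the $\Sigma_i$ are equal.

Moving $x$ straight towards $m_i$ so that $z_i$ drops by $s$ changes every $z_j$ by at most $s/\sqrt\beta$. Thus the nonincreasing function $\Psi$ is $\beta^{-1/2}$-Lipschitz. It equals $\Psi_\infty$ for $b\ge\Psi_\infty$.

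For $b<\Psi_\infty$, take a minimizer $x$ and indices $i\ne j$ with $z_i(x)\le b$ and $z_j(x)=\Psi(b)$. Move $x$ towards $m_j$ until $z_j$ is just below $\Psi_\infty$. At that point $z_i\ge\Psi_\infty$, by the definition of $\Psi_\infty$. Together with the Lipschitz bound, this proves

$$\sqrt\beta\,(\Psi_\infty-b)\le\Psi(b)-\Psi_\infty\le(\Psi_\infty-b)/\sqrt\beta.\tag{19}$$

We next estimate $\omega(v)$ for small $v\ge0$. Put $b_v=\sqrt{2\ln(1/v)}$. By Eq. (4),

$$P(x|\Phi^*)\asymp\exp(-z_{(1)}^2/2),\qquad\gamma(x)P(x|\Phi^*)\asymp\exp(-z_{(2)}^2/2).$$

Gaussian concentration gives $\Pr(z_i>\sqrt n+s\mid Z=i)\le\exp(-s^2/2)$. The set $\{z_{(1)}\le b_v+\sqrt n\}$ therefore has probability at least $1-v$. On it, $z_{(2)}\ge\Psi_1:=\Psi(b_v+\sqrt n)$. Hence

$$\omega(v)\le C\sum_j\Pr(z_j\ge\Psi_1\mid Z=j)\le C\exp\big(-\tfrac12(\Psi_1-\sqrt n)_+^2\big).$$

Conversely, let $O$ be the unit ball about a minimizer for $\Psi_2:=\Psi(b_v-1-\beta^{-1/2})$. On $O$ we have $z_{(1)}\le b_v-1$ and $z_{(2)}\le\Psi_2+\beta^{-1/2}$. For $v>0$, the first bound gives $P(x|\Phi^*)\ge cv\exp(b_v)$ on $O$. So every $\chi$ admissible in Eq. (5) satisfies

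$$\int_O(1-\chi)\,dx\le C\exp(-b_v)\le\tfrac12\mathrm{vol}(O),$$

and this is trivially true for $v=0$. It follows that $\omega(v)\ge c\exp(-\frac12(\Psi_2+\beta^{-1/2})^2)$.

Since $\Psi$ is Lipschitz, the two estimates give

$$\sqrt{2\ln(1/\omega(v))}=\Psi(b_v)+O(1).\tag{20}$$

Taking $v=0$ proves the first part of Eq. (17) and shows that $\Psi_\infty\to\infty$. For $v=\delta/N$ and $v=4/(\delta N)$, we have $b_v=\sqrt{2\ln N}+o(1)$. Theorem 1(ii) then gives the second part, because $\delta$ is arbitrary. Finally, $\sqrt{2\ln N}/\Psi_\infty\to\sqrt\tau$, so Eq. (19) gives Eq. (18). □

For two components we can go beyond the exponent. Let $\varphi$ be the standard normal density.

**Theorem 4.** *Fix $n$. Let $K=2$, $\alpha_1^*=\alpha_2^*=1/2$ and $\Sigma_1=\Sigma_2$, and let the Mahalanobis distance $\Delta$ between the means tend to infinity. Then $e\sim\pi\varphi(\Delta/2)/(2\Delta)$, and the following hold.*

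(i) *We have $r_\infty\sim8e\ln^2(1/e)$. If $Ne\to\infty$, then $r_N/(8e\ln^2(1/e))\to1$ in probability.*

(ii) *If $Ne\to\ell\in(0,\infty)$, then in distribution*

$$\frac{r_N}{8e\ln^2(1/e)}\to\frac1\ell\sum_k\frac1{4\cosh^2(w_k/2)},$$

*where $\{w_k\}$ is a Poisson process on the line with intensity $(2\ell/\pi)\cosh(w/2)$.*

(iii) *Suppose that $Ne\to0$ and $\ln N/\ln(1/e)\to\tau\in(0,1]$. Put $s=\sqrt\tau/2$, and let $b>0$ solve $N\varphi(b)=2b$. Then in distribution*

$$N\Delta^{-4}\exp\big(\Delta^2/2-\Delta b\big)\,r_N\to\big\|S_1\mathbf v_1\mathbf v_1^T+S_2\mathbf v_2\mathbf v_2^T\big\|.$$

*Here $\mathbf v_1=(s^2,-(1-s)^2)^T$ and $\mathbf v_2=((1-s)^2,-s^2)^T$, and $S_1,S_2$ are independent positive stable variables with $E\exp(-\theta S_k)=\exp(-\Gamma(1-s)\theta^s)$.*

Part (i) shows that the squared logarithm in Theorem 1 for $p=1$ cannot be lowered. Parts (ii) and (iii) show that, at and below the transition, the rate stays random to leading order.

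**Proof.** (a) *Reduction to one coordinate.* Take $\Sigma_i=I$ and $m_{1,2}=\mp(\Delta/2,0,\dots,0)$. The first coordinate $y$ has density $\frac12\varphi(\Delta/2-|y|)(1+\exp(-\Delta|y|))$. The other coordinates are standard normal and independent of $y$. By Eq. (3),

$$NM(0)=\sum_{t=1}^Nq(y_t)\eta_t\eta_t^T,\qquad q(y)=\frac1{4\cosh^2(\Delta y/2)},\qquad\eta=\xi_1-\xi_2.$$

In the Hermite basis, two entries of $\eta$ are $(y+\Delta/2)^2-1$ and $1-(y-\Delta/2)^2$. Given $y$, the others have mean square $O((\Delta+|y|)^2)$. Let $V_1$ and $V_2$ be the sums of $q(y_t)$ over $y_t<0$ and $y_t>0$, respectively.

In each case we choose a center $y_0$ and a scale $c_N$, and set $w=\Delta(|y|-y_0)$. Let $f(w)\,dw$ be the expected number of sample points in $dw$ on either half-line. Independence gives

$$E\exp\Big(-\frac{\theta_1V_1+\theta_2V_2}{c_N}\Big)=\Big[1-\frac1N\sum_{k=1}^2\int\big(1-\exp(-\theta_kq/c_N)\big)f\,dw\Big]^N.\tag{21}$$

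(b) *The sums in cases (i) and (ii).* Take $y_0=0$, $c_N=Ne$ and $s=1/2$. For $w\ge0$,

$$f(w)=N\Delta^{-1}\varphi(\Delta/2)\exp\big(-w^2/(2\Delta^2)\big)\cosh(w/2).$$

We have $Ne=2\int qf\,dw$ and $\int_0^\infty dw/\cosh(w/2)=\pi$. This gives the formula for $e$, and hence $\Delta^2\sim8\ln(1/e)$. It also shows that $f/c_N\to(2/\pi)\cosh(w/2)$, with $f/c_N\le C\cosh(w/2)$.

In case (i), $V_1+V_2$ has mean $Ne$ and variance at most $Ne$, so $(V_1+V_2)/c_N\to1$ in probability. In case (ii), dominated convergence in Eq. (21) shows that $(V_1+V_2)/c_N$ tends to the stated Poisson sum.

(c) *The sums in case (iii).* Take $y_0=\Delta/2-b$ and $c_N=\exp(-\Delta y_0)$. Here $b/\Delta\to s$ and $Ne\asymp\exp(-y_0(\Delta/2+b)/2)$, so $\Delta y_0\to\infty$. For $w>-\Delta y_0$,

$$f(w)=\frac b\Delta\exp\Big(\frac{bw}\Delta-\frac{w^2}{2\Delta^2}\Big)\big(1+\exp(-\Delta y_0-w)\big)\to s\exp(sw),\qquad\frac q{c_N}\to\exp(-w).$$

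Eventually $s/2\le b/\Delta\le1/2$, $f\le\exp(bw/\Delta)$ and $q/c_N\le\exp(-w)$. So dominated convergence applies in Eq. (21), and the $k$th integral tends to

$$\int_0^\infty(1-\exp(-\theta_kx))\,sx^{-s-1}\,dx=\Gamma(1-s)\theta_k^s.$$

Thus $(V_1,V_2)/c_N\to(S_1,S_2)$ in distribution.

(d) *The matrix.* Embed $\mathbf v_1,\mathbf v_2$ in the two distinguished coordinates of $\eta$. We split the sample into three parts.

- The expected number of points with $w<-\Delta$ tends to zero.
- For $w>\Delta$ we have $qf/c_N\le C\exp(-w/2)$. The expected sum of $q(1+\Delta^{-4}\|\eta\|^2)/c_N$ over these points is thus at most $C\int_\Delta^\infty w^4\exp(-w/2)\,dw\to0$.
- For $|w|\le\Delta$ we have $|y|/\Delta\to1/2-s$ uniformly. Given $y$, the mean of $\|\Delta^{-4}\eta\eta^T-\mathbf v_k\mathbf v_k^T\|$ is then uniformly $o(1)$, where $k=1$ for $y<0$ and $k=2$ for $y>0$.

Since $(V_1+V_2)/c_N$ is tight, Markov's inequality, applied conditionally on the $y_t$ for the last part, gives

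$$\frac{NM(0)}{c_N\Delta^4}=\frac{V_1}{c_N}\mathbf v_1\mathbf v_1^T+\frac{V_2}{c_N}\mathbf v_2\mathbf v_2^T+o_P(1).\tag{22}$$

By Eq. (20), $L_-=O(\Delta^2)$, while $N\ge\exp(c\Delta^2)$ in all three cases. Theorem 1(iii) therefore gives $r_N/\|M(0)\|\to1$ in probability. For $s=1/2$ we have $\mathbf v_1=\mathbf v_2$, $\|\mathbf v_1\|^2=1/8$ and $\Delta^4/8\sim8\ln^2(1/e)$. The three limits now follow from Eq. (22).

In case (i) the error in Eq. (22) tends to zero in mean. Since the expectation of $M(0)$ is the corresponding matrix for $N=\infty$, this also proves the formula for $r_\infty$. □

## 5. Conclusions

The exponent $0.5-\varepsilon$ in the theorem of Ma and Xu can be raised to $1-\varepsilon$, and no exponent above 1 is possible for an infinite sample. On $N$ observations, the rate of the EM algorithm is governed by the overlap trimmed at a level of order $1/N$. For the Gaussian and replicated mixtures treated here, this determines the exponent for every joint growth of $N$ and $1/e$, with a transition at $N\approx1/e$. The results are local. Their constants depend on the tail parameter $B$, and so on the dimension and the smallest weight, and we have not optimized this dependence.

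## Appendix

**Proof of Lemma 1.** The function $y^q\exp((a-1)y)$ is nonincreasing for $y\ge2q$. Treating $y\le L$ and $y>L$ separately, we get

$$y^q\exp(ay)\le L^q\exp(aL)\,(1+\exp(y-L))\qquad(y\ge0).$$

Taking expectations proves the first claim. Jensen's inequality gives $EY\le L$, and then $E\exp(-aY)\ge\exp(-aL)$. □

**Proof of Lemma 2.** Since $R<1/B$, the map $F$ is finite and smooth near $U$. Put $A=\|\xi\|/B$ and $a=a(u)$. For a unit vector $v$, the weight $(v^T\xi)^2$ has mean one and so defines a probability measure. Since $A^2\le3\exp(A/2)$, the mean of $\exp(A/2)$ under this measure is at most

$$B^2E[A^2\exp(A/2)]\le6B^2\le(3B)^2.$$

As $|u^T\xi|\le(a/2)(A/2)$, Jensen's inequality places $v^TF'(u)v$ between $(3B)^{-a}$ and $(3B)^a$. On $U$ we have $(3B)^a\le\exp(1/2)<2$.

It follows that $(u-u')^T(F(u)-F(u'))\ge\frac12\|u-u'\|^2$ on $U$, which gives the Lipschitz bound for $F^{-1}$. For existence, let $\|y-F(0)\|<R/2$ and minimize $E\exp(u^T\xi)-y^Tu$ over $U$. On the boundary,

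$$u^T(F(u)-y)\ge R^2/2-R\|y-F(0)\|>0.$$

The minimizer is therefore interior, and it satisfies $F(u)=y$. □

**Proof of Lemma 3.** Put $A_i=\|\xi_i\|/B$, so that $|u^T\xi_i|\le aA_i/4$. Jensen's inequality for the weights $h_l(x)$ gives

$$W^{-a/4}\le\sum_lh_l\exp(u^T\xi_l)\le W^{a/4}.$$

Let $Y=\max\{A_i,A_j,\ln W\}$. Since $h_i(x;u)=h_i\exp(u^T\xi_i)/\sum_lh_l\exp(u^T\xi_l)$, we can write

$$h_i(x;u)h_j(x;u)=h_ih_j\exp\vartheta,\qquad|\vartheta|\le aY.$$

Thus $M(u)=\hat\omega\tilde E[\exp(\vartheta)\Xi]$, where $\|\Xi\|\le B^2Y^2$. Moreover,

$$\sum_{i\ne j}h_ih_j\exp Y\le\sum_{i,j}h_ih_j(\exp A_i+\exp A_j+W)=3W,$$

so $\tilde E\exp Y\le\exp L$. Lemma 1 with $q=2$ gives the upper bound in Eq. (7). By Eq. (6), $\|M(u)\|\ge\hat\omega\tilde E\exp(-aY)$, and Lemma 1 gives the lower bound.

Now let $aL\le1$, and split $M(u)-M(0)=\hat\omega\tilde E[(\exp\vartheta-1)\Xi]$ at $Y=4L$. Where $Y\le4L$, we have $|\exp\vartheta-1|\le CaL$. As $\Xi$ is positive semidefinite, this part has norm at most $CaL\|M(0)\|$. Where $Y>4L$,

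$$|\exp\vartheta-1|\,\|\Xi\|\le aB^2Y^3\exp(Y/2)\le CaB^2\exp(3Y/4)\le CaB^2\exp(Y-L).$$

This part has norm at most $CaB^2\hat\omega$, and $\hat\omega\le\|M(0)\|$ by Eq. (6). □

**Proof of Lemma 4.** Represent the sample values of $\gamma$ as $Q(s_t)$, with $s_1,\dots,s_N$ independent and uniform on $(0,1)$.

With probability at least $1-\delta$, no $s_t$ exceeds $1-\delta/N$. The average of $Q(s_t)\mathbf 1\{s_t\le1-\delta/N\}$ has mean $\omega(\delta/N)$. Markov's inequality therefore gives the upper bound outside an event of total probability at most $2\delta$.

For the lower bound, let $v=4/(\delta N)$ and $q=Q(1-v)$. If $q=0$, then $\omega(v)=0$ and there is nothing to prove. Otherwise the variables $\min\{Q(s_t),q\}/q$ lie in $[0,1]$ and have mean $v'=v+\omega(v)/q$. By Chebyshev's inequality, their average is below $v'/2$ with probability at most $4/(Nv')\le\delta$. Outside this event, $\hat\omega\ge qv'/2\ge\omega(v)/2$. □

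**Proof of Lemma 5.** Put $\zeta=2+\Delta_0/\lambda^\nu$ and $y_i=\|x-m_i\|/\lambda^\nu$. By Conditions 2–4, the quantities $\|m_i\|$, $\lambda^{-1}$ and $\|\Pi_i^{-1}\|$ are at most $\zeta^C$. We also have $\|x\|\le\zeta^C(1+y_i)$ and $\mu\{y_i\le y\}\le C(1+y)^n$. Integrating the envelope in Condition 5 gives

$$E_i\exp(\rho y_i^{c_2}/2)\le\zeta^C.\tag{23}$$

Since $\|t_i\|\le\zeta^C(1+y_i)^k$, it follows that $\|\phi_i^*\|$ and $\|\Pi_i\|$ are at most $\zeta^C$. With Condition 1, we obtain

$$\|S\|\|S^{-1}\|\le\zeta^C,\qquad\|\xi_i\|\le\zeta^C(1+y_i)^k.$$

Because $kp\le c_2$, Eq. (23) gives $E\exp((\|\xi\|/\zeta^{C'})^p)\le\zeta^C$ for a large constant $C'$. By Jensen's inequality, $(T_p)$ holds with $B=\zeta^{C'}(C\log_2\zeta)^{1/p}$, which is at most a power of $\zeta$.

It remains to compare $\zeta$ with $e$. For $i\ne j$, every $x$ is at distance at least $\Delta_0/2$ from $m_i$ or from $m_j$. By Eq. (23),

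$$e_{ij}\le\sum_{l\in\{i,j\}}\Pr(\|X-m_l\|\ge\Delta_0/2\mid Z=l)\le\zeta^C\exp(-c\zeta^{c_2}).$$

Since $e_{ii}=\sum_{j\ne i}e_{ij}$ and $K\le1/\alpha$, a bound of the same form holds for $e$. Hence $\zeta\le\ln^C(1/e)$ for small $e$. □
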